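\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\newtcolorbox{framedbox}{breakable,sharp corners,colback=white!97!black,colframe=black,boxrule=0.4pt}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\UU}{\mathbb U}
\newcommand{\HH}{\mathbb H}
\newcommand{\Ball}{\mathcal B}
\newcommand{\dt}{\Delta t}
\newcommand{\re}{r_\varepsilon}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title[Excitation along a single trajectory]{Order-optimal excitation of controllable control-affine systems along a single trajectory}
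\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Uniform error bounds for Koopman surrogates of control-affine systems presuppose that the plant can be placed near prescribed states and probed there with several inputs. We determine how long an experiment has to last if all data come from one trajectory of the unknown system. For $x^+=x+\Delta t\,f(x,u)$ with $n\ge2$ states and $f$ of H\"older smoothness $s>n/(n-1)$, uniform accuracy $\delta$ on a convex region requires at least of the order of $\delta^{-n/s}+\delta^{-(n-1)/s}/\Delta t$ steps. A sequential input design attains this order if a neighborhood of the region is reachable in bounded time, the disturbances are small relative to $\delta$, and the state is confined by an invariant set or with the help of a sufficiently accurate nominal model. For fixed $\Delta t$ and systems with an exponentially stable equilibrium that attracts a compact invariant state space, one explicit input sequence, the same for all systems, attains the optimal order on compact convex sets of regularly reachable states. On the whole reachable set of a contractive system with $n\ge3$, however, open-loop inputs need $\exp(\Theta(\log^2(1/\delta)))$ steps in the worst case, whereas sequential inputs need polynomially many. We also give a necessary and sufficient excitation condition, which yields kernel error bounds free of the cluster radius and of the inverse kernel matrix.
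\end{abstract}

\maketitle

\section{Introduction}

A physical plant is usually identified by switching it on, applying an input signal, and recording what happens. The experimenter chooses the inputs, but the states are produced by the very dynamics that are to be found. For linear systems, this difficulty is resolved by the fundamental lemma~\cite{willems}: controllability turns a persistently exciting input into informative data. It is also known which inputs work for a whole class of linear systems~\cite{shakouri}, how much is gained by choosing them online~\cite{vanwaarde}, and how short an experiment can be~\cite{camlibel}.

For nonlinear systems without a known parametrization, kernel extended dynamic mode decomposition (kernel EDMD) provides surrogates with uniform error bounds~\cite{koehne}. These bounds extend to control-affine systems, where they are the basis of closed-loop guarantees~\cite{bold,straesser}. They require many tight clusters of states, each probed with at least $m+1$ inputs, where $m$ is the input dimension. Schmitz et al.~\cite{schmitz} showed how the inputs within a cluster should be selected, either jointly or one after another. How the plant gets to the clusters is not part of their model. Str\"asser et al.~\cite[Remark~2]{straesser} conjecture that such requirements can be relaxed towards trajectory data. This leaves three questions. Which data are really needed? How long does it take to collect them along one trajectory of an unknown system? Does it matter whether the inputs are fixed in advance or chosen sequentially?

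Several lines of work address related problems. Trajectory data enter EDMD error bounds through ergodic sampling with a fixed dictionary~\cite{nueske}. Universal inputs for analytic systems~\cite{sussmann} and one-shot identification with a finite dictionary~\cite{boulle} concern uniqueness rather than rates. Space-filling input designs are computed from a model of the plant~\cite{kiss}. Closest to our sequential design are the exploration schemes of Mania, Jordan, and Recht~\cite{mania} for finitely many known features and of Sukhija et al.~\cite{sukhija} for Gaussian process models in an episodic setting. Both treat stochastic noise. To our knowledge, the optimal length of a single experiment for a smoothness class of control-affine systems has not been determined.

In this article, we answer the three questions for the discretized dynamics $x^+=x+\dt\,f(x,u)$ that are also used in~\cite{schmitz}. Section~\ref{sec:problem} sets up the problem and shows that accuracy $\delta$ for $f\in C^s$ requires at least a constant times
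\begin{equation}\label{eq:law}
  \delta^{-n/s}+\frac{\delta^{-(n-1)/s}}{\dt}
\end{equation}
steps. In Section~\ref{sec:condition}, we prove that the singular value criterion of~\cite{schmitz} is, up to constants, necessary and sufficient for a robust error bound of optimal order once it is imposed on balls as large as the fill distance. Tight clusters are not needed.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:sequential}, is a sequential design that attains~\eqref{eq:law} with a constant independent of $\dt$, provided that $n\ge2$ and $s>n/(n-1)$. It assumes reachability in bounded time, small disturbances, and either an invariant compact set or a nominal model of sufficient accuracy; this accuracy does not depend on $\delta$. For fixed $\dt$, one trajectory is thus as good as arbitrary resets of the state, up to a constant factor.

Section~\ref{sec:openloop} treats inputs that are fixed in advance. Theorem~\ref{thm:universal} is a nonparametric counterpart of the fundamental lemma: a single input sequence achieves the optimal order for all suitably stable systems on compact convex sets of regularly reachable states. Neither restriction can simply be dropped. In particular, Theorem~\ref{thm:gap} exhibits a superpolynomial gap between open-loop and sequential designs on the whole reachable set. Section~\ref{sec:koopman} derives the resulting Koopman error bounds, and Section~\ref{sec:robot} verifies our assumptions for the nonholonomic robot studied in~\cite{schmitz}.

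The proofs use several known ideas. These are norming sets and sampling inequalities~\cite{jetter,wendlandrieger}, the principle that a plan either succeeds or reveals a model error~\cite{kearns,mania,sukhija}, the counting of such errors by the eluder dimension~\cite{russo}, the tracking of slowly varying equilibria~\cite[Section~9.6]{khalil}, and combination locks as obstacles to undirected exploration~\cite{whitehead}. Sampling a field along parallel curves is familiar from mobile sensing~\cite{unnikrishnan}, where the path can be prescribed.

\medskip
\noindent\textbf{Notation}: We write $|\cdot|$ for the Euclidean norm and the induced operator norms, $x^{(l)}$ for the $l$th entry of $x$, $e_l$ for the $l$th unit vector, $\Ball_r(x)$ for a closed ball, and $A_r$ for the closed $r$-neighborhood of a set $A$. Throughout, $\X\subset\R^n$ is compact and convex with nonempty interior, $\UU=\Ball_1(0)\subset\R^m$, and $s=k+\alpha>1$ with $k\in\N$ and $\alpha\in(0,1]$. The $C^s$-norm on $\R^n$ is the maximum of the suprema of the derivatives of orders $0,\dots,k$ and the $\alpha$-H\"older constant of the $k$th derivative. For a map $g:\R^n\times\R^m\to\R^n$ that is affine in its second argument, we set
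\[
  \|g\|_s=\sup_{u\in\UU}\|g(\cdot,u)\|_{C^s},\qquad \|g\|_A=\sup_{A\times\UU}|g|.
\]
We fix a smooth $\beta:\R^n\to[0,1]$ with $\beta(0)=1$ and support in the open unit ball. For $h\le1$, the bump $\beta_{x,h}=\beta((\cdot-x)/h)$ has $C^s$-norm at most $C_\beta h^{-s}$. In proofs, the constants $c,C>0$ may change from line to line.

\section{Motivation and problem formulation}\label{sec:problem}

\subsection{Koopman surrogates and their data requirements}

Consider the control-affine vector field
\[
  f(x,u)=g_0(x)+\sum_{l=1}^m g_l(x)\,u^{(l)} .
\]
Its Koopman generator $\mathcal L^u\varphi=\langle\nabla\varphi,f(\cdot,u)\rangle$ is affine in $u$, which is the origin of bilinear surrogate models. For the Euler map $F(x,u)=x+\dt\,f(x,u)$, the method of~\cite{bold,schmitz} first fits an affine function of $u$ in each cluster and then interpolates between the cluster centers $\mathcal X$ with a Wendland kernel of smoothness degree $k$. The error of the resulting surrogate is bounded by
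\begin{equation}\label{eq:old}
  C_1h_{\mathcal X}^{k+1/2}+C_2(\mathcal X)\,r_{\mathcal X}\max_i\smin(V_i)^{-1},
\end{equation}
see~\cite[Section~4.2]{schmitz}. Here $h_{\mathcal X}$ is the fill distance, $r_{\mathcal X}$ is the cluster radius, and $V_i$ has the columns $(1,u^\top)^\top$ for the inputs $u$ of the $i$th cluster. The factor $C_2(\mathcal X)$ contains the norm of the inverse kernel matrix and diverges as $h_{\mathcal X}\to0$. Hence,~\eqref{eq:old} is small only if the clusters are far smaller than their spacing.

\subsection{Problem formulation: identification along one trajectory}

For $\dt\in(0,1]$, the plant is
\begin{equation}\label{eq:plant}
  x_{j+1}=x_j+\dt\,y_j,\qquad y_j=f(x_j,u_j)+\varepsilon_j,\qquad u_j\in\UU,\quad|\varepsilon_j|\le\re .
\end{equation}
The states, and therefore the $y_j$, are observed. The disturbances are arbitrary within the known bound $\re\ge0$. As in the examples of~\cite{schmitz}, we regard~\eqref{eq:plant} as the exact dynamics. The choice $\dt=1$ covers general discrete-time control-affine systems.

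\begin{framedbox}
\textbf{Shortest experiment.} A \emph{strategy} is a rule that, given the data observed so far, either selects the next input or stops and returns an estimate $\hat f$. It cannot reset the state. It is \emph{$\delta$-accurate} for $f$ if it stops with $\|f-\hat f\|_\X\le\delta$ for all admissible disturbances. How many steps does a strategy need in order to be $\delta$-accurate on a given class of systems?
\end{framedbox}

There are two obstructions: the number of samples and the length of the path.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\|f\|_s\le B$ and $\eta>0$. There are $c,\delta_0>0$, depending only on $n,s,B,\eta,\X$, with the following property. If $0<\delta\le\delta_0$ and a strategy is $\delta$-accurate for every control-affine $\tilde f$ with $\|\tilde f-f\|_s\le\eta$, then $\re\le\delta$, and on the undisturbed system $f$ the strategy takes
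\[
  N\ge c\,\big(\delta^{-n/s}+\delta^{-(n-1)/s}/\dt\big)
\]
steps. The bound $N\ge c\,\delta^{-n/s}$ also holds if the state may be reset.
\end{proposition}

\begin{proof}
Put $h=(2C_\beta\delta/\eta)^{1/s}$, and take $\delta_0<\eta$ so small that $h\le1$. Suppose that some $x\in\X$ has distance greater than $h$ from $x_0,\dots,x_{N-1}$. The two systems $f\pm2\delta\beta_{x,h}e_1$ are within $\eta$ of $f$ and generate the same data as $f$. They differ by $4\delta$ at $x$, which contradicts the accuracy. Thus the balls $\Ball_h(x_j)$ cover $\X$, and comparing volumes gives $N\ge ch^{-n}$, with or without resets.

Without resets, the samples lie on a polygon of length at most $BN\dt$. Therefore $1+BN\dt/h$ balls of radius $2h$ suffice to cover $\X$, and $1+BN\dt/h\ge ch^{-n}$. For small $\delta_0$, this yields $N\dt\ge ch^{1-n}$.

Finally, let $\rho=\min\{\re,\eta\}$. The systems $f\pm\rho e_1$ with disturbances $\mp\rho e_1$ generate the same data. Hence $\rho\le\delta<\eta$, that is, $\re\le\delta$.
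\end{proof}

\section{On excitation along a single trajectory}

We first identify the property that the data must have. We then generate such data sequentially, and finally examine what can be done in open loop.

\subsection{A necessary and sufficient excitation condition}\label{sec:condition}

Let $V$ be the square matrix with columns $(1,u_j^\top)^\top$ for inputs $u_0,\dots,u_m\in\UU$, and let $\smin(V)\ge\sigma>0$. For $u\in\UU$, the solution $c$ of $Vc=(1,u^\top)^\top$ has $1$-norm at most $\sqrt{2(m+1)}/\sigma$. Therefore every affine map $\phi$ satisfies
\begin{equation}\label{eq:affine}
  \max_{u\in\UU}|\phi(u)|\le\Lambda_\sigma\max_{0\le j\le m}|\phi(u_j)|,\qquad \Lambda_\sigma:=\sqrt{2(m+1)}/\sigma\ge1 .
\end{equation}

\begin{definition}
Finitely many samples $(x_j,u_j)\in\R^n\times\UU$ are \emph{$(h,\sigma)$-exciting} on $\X$ if, for every $x\in\X$, there are $m+1$ samples with states in $\Ball_h(x)$ whose inputs satisfy $\smin(V)\ge\sigma$.
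\end{definition}

\begin{theorem}[Excitation without clusters]\label{thm:sampling}
There is a constant $C$, depending only on $n,m,s,\X$, such that the following holds.
\begin{enumerate}
\item[(a)] If the samples are $(h,\sigma)$-exciting on $\X$, then every control-affine $g$ with $\|g\|_s<\infty$ satisfies
\begin{equation}\label{eq:sampling}
  \|g\|_\X\le C\Big((h/\sigma)^s\|g\|_s+\sigma^{-1}\max_j|g(x_j,u_j)|\Big).
\end{equation}
\item[(b)] Conversely, suppose that $\|g\|_\X\le A\,(h^s\|g\|_s+\max_j|g(x_j,u_j)|)$ for all such $g$, and that $h':=(CA)^{1/s}h\le1$. Then the samples are $(h',1/(CA))$-exciting on $\X$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $b=\|g\|_s$ and $e=\max_j|g(x_j,u_j)|$. Fix $x\in\X$ and a radius $R$ with $h\le R\le\operatorname{diam}\X$. By convexity, $\X\cap\Ball_R(x)$ contains a ball $\Ball'$ whose radius is a fixed fraction of $R$. Let $p(\cdot,u)$ be the Taylor polynomial of degree $k$ of $g(\cdot,u)$ at $x$, and let $M=|p(z,u)|$ be the maximum of $|p|$ on $\Ball'\times\UU$. Scaling and the equivalence of norms on polynomials give $C_0\ge1$, depending only on $n,k,\X$, with
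\[
  |p|+R\,|D_xp|\le C_0M\qquad\text{on }\Ball_{2R}(x)\times\UU .
\]
On this set, $|D_xg|\le C_0M/R+b(2R)^{s-1}$. Apply~\eqref{eq:affine} to $g(z,\cdot)$ with the $m+1$ samples belonging to $\Ball_h(z)\subset\Ball_{2R}(x)$. This gives
\[
  M\le|g(z,u)|+bR^s\le\Lambda_\sigma\big(e+hC_0M/R+hb(2R)^{s-1}\big)+bR^s .
\]
For $R=2C_0\Lambda_\sigma h$, we obtain $M\le2\Lambda_\sigma e+2^{s+1}bR^s$. Since $g(x,\cdot)=p(x,\cdot)$ is bounded by $C_0M$ on $\UU$, inequality~\eqref{eq:sampling} follows. If this $R$ exceeds $\operatorname{diam}\X$, then~\eqref{eq:sampling} follows from $\|g\|_\X\le b$.

(b) Fix $x\in\X$ and a unit vector $\xi\in\R^{m+1}$, and put $v_j=(1,u_j^\top)^\top$. The map $g(z,u)=\beta_{x,h'}(z)\langle\xi,(1,u^\top)^\top\rangle e_1$ satisfies $\|g\|_\X\ge1$ and $Ah^s\|g\|_s\le\sqrt2C_\beta/C\le1/2$ for large $C$. Hence some sample with $x_j\in\Ball_{h'}(x)$ has $|\langle\xi,v_j\rangle|\ge1/(2A)$. In particular, the vectors $v_j$ belonging to this ball span $\R^{m+1}$. Let $V$ consist of $m+1$ of them with maximal $|\det V|$. By Cramer's rule, each of these $v_j$ equals $Vc$ for some $c\in[-1,1]^{m+1}$. Thus $\sqrt{m+1}\,|V^\top\xi|\ge1/(2A)$ for every unit vector $\xi$.
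\end{proof}

\subsection{Sequential data collection}\label{sec:sequential}

By Theorem~\ref{thm:sampling}, the task is to produce $(h,\sigma)$-exciting data with $\sigma$ bounded away from zero. We work under the following hypotheses.

\begin{assumption}\label{ass}
Constants $B,\tau\ge1$ and $d>0$ and a compact set $\Omega\supseteq\X_d$ containing $x_0$ are known such that, with $\Gamma=\tau e^{B\tau}$:
\begin{enumerate}
\item[(A1)] $\|f\|_s\le B$.
\item[(A2)] The undisturbed system~\eqref{eq:plant} can be steered from every point of $\Omega$ to every point of $\X_d$ in at most $\tau/\dt$ steps.
\item[(A3)] One of the following holds.
\begin{enumerate}
\item[(i)] $\Omega$ is forward invariant for all admissible inputs and disturbances.
\item[(ii)] A nominal model $f_0$ and $\eta\ge\|f-f_0\|_{\R^n}$ are known, $\Gamma(2\eta+\re)\le d$, and $\Omega\supseteq\X_{4d+2B\dt}$.
\end{enumerate}
\end{enumerate}
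\end{assumption}

Condition (A2) asserts only that steering inputs exist; the experimenter does not know them. We call a control-affine model $\tilde f$ \emph{consistent} if $\|\tilde f\|_s\le B$, if $|\tilde f(x_j,u_j)-y_j|\le\re$ for all samples so far, and, in case (ii), if $\|\tilde f-f_0\|_{\R^n}\le\eta$. The true $f$ is always consistent.

Steering separately to $h^{-n}$ grid points would take of the order of $h^{-n}/\dt$ steps, which is too many. We steer only to points on a few thin walls and let the plant sweep the space between them under constant inputs. A constant input may leave the state at rest. For this reason, we use a set $\mathcal U\subset\UU$ of $2m+1$ \emph{probing inputs} of which any $m+1$ are affinely independent, for example points on the curve $t\mapsto(t,t^2,\dots,t^m)$. Let $\sigma_0>0$ be the least value of $\smin(V)$ over all choices of $m+1$ probing inputs, and set
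\[
  v=\frac{d}{\Gamma\Lambda_{\sigma_0}},\qquad
  \theta=\min\Big\{\frac dB,\frac{v}{2\sqrt n\,B^2}\Big\},\qquad
  a=\frac{v\theta}{4\sqrt n},\qquad J=\lfloor\theta/\dt\rfloor .
\]
The walls are
\[
  S=\big\{z\in\X_d:\ \operatorname{dist}(z^{(l)},a\Z)\le B\dt\ \text{ for some }l\big\}.
\]
They lie in a bounded number of slabs of thickness $2B\dt$. For $h\le1$, there is thus a set $Z\subset S$ with
\begin{equation}\label{eq:net}
  S\subset Z_h,\qquad \#Z\le C\,(h^{1-n}+\dt\,h^{-n}).
\end{equation}

\begin{framedbox}
\textbf{Sequential design at resolution $h$.} For each pair $(z,u)\in Z\times\mathcal U$ in turn:
\begin{enumerate}
\item[1.] \emph{Attempt.} Choose a consistent model together with at most $\tau/\dt$ inputs that steer this model, without disturbances, from the current state to $z$. Apply these inputs to the plant.
\item[2.] If the state is not in $\Ball_h(z)$, the attempt has \emph{failed}; return to Step~1.
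\item[3.] \emph{Sweep.} Apply the constant input $u$ for $J+1$ steps.
\end{enumerate}
Finally, return any consistent model $\hat f$.
\end{framedbox}

\begin{theorem}[Shortest experiment]\label{thm:main}
Let Assumption~\ref{ass} hold. There are constants $C,C'\ge1$, depending only on $n,m,s,B,\tau,d,\sigma_0,\X,\Omega$ and not on $\dt$, with the following properties.
\begin{enumerate}
\item[(a)] If $0<h\le1/2$ and $\re\le h/C$, the sequential design stops after
\begin{equation}\label{eq:steps}
  N\le C\Big(h^{-n}+\frac{h^{1-n}+h^{-n/s}\log(1/h)}{\dt}\Big)
\end{equation}
steps. The trajectory stays in $\Omega_C$, its samples are $(Ch,\sigma_0)$-exciting on $\X$, and $\|f-\hat f\|_\X\le C(h^s+\re)$.
\item[(b)] Let $n\ge2$ and $s>n/(n-1)$. If $\delta\in(0,1)$ and $\re\le\delta/C'$, the design with a suitable $h$ is $\delta$-accurate and takes
\[
  N\le C'\big(\delta^{-n/s}+\delta^{-(n-1)/s}/\dt\big)
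\]
steps.
\end{enumerate}
\end{theorem}

Part (b) matches Proposition~\ref{prop:lower} in $\delta$, in $\dt$, and in the admissible noise level. It thus determines the minimax length of an experiment, up to constants, whenever Assumption~\ref{ass} holds on a $C^s$-neighborhood of some system. For fixed $\dt$, part (a) gives the optimal order $\delta^{-n/s}$ for all $n\ge1$ and $s>1$.

\begin{remark}[Choice of the sampling time]
The duration $N\dt$ is of the order $\delta^{-(n-1)/s}+\dt\,\delta^{-n/s}$. Faster sampling therefore shortens the experiment until $\dt$ is comparable to $\delta^{1/s}$, and gains at most a constant factor beyond that point.
\end{remark}

The last term in~\eqref{eq:steps} is the price of not knowing the dynamics. It is controlled by the following preparatory lemma. The lemma is a bound of eluder-dimension type~\cite{russo}, and its proof uses the determinant exchange familiar from barycentric spanners~\cite{awerbuch}.

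\begin{lemma}\label{lem:surprise}
Let $\Omega'\subset\R^n$ be bounded and $B\ge1$. There are $c_0,C>0$, depending only on $n,m,s,B,\Omega'$, with the following property. Let $\gamma\in(0,1/2]$, let $\zeta_1,\dots,\zeta_K\in\Omega'\times\UU$, and let $G_1,\dots,G_K$ be control-affine maps with
\[
  \|G_i\|_s\le2B,\qquad|G_i(\zeta_i)|\ge\gamma,\qquad|G_i(\zeta_l)|\le c_0\gamma\quad\text{for }l<i .
\]
Then $K\le C\gamma^{-n/s}\log(1/\gamma)$.
\end{lemma}

Lemma~\ref{lem:surprise} and Theorem~\ref{thm:main} are proved in the Appendix.

\subsection{Open-loop excitation}\label{sec:openloop}

In this subsection, the sampling time is fixed and absorbed into the dynamics. We write the plant as
\begin{equation}\label{eq:map}
  x_{j+1}=F(x_j,u_j)+\varepsilon_j,\qquad|\varepsilon_j|\le\re\le1,
\end{equation}
with $F$ control-affine and $\|F\|_s\le B$. On a bounded state space,~\eqref{eq:plant} takes this form after a cutoff.

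We construct an input that depends on $m$ only. A \emph{pattern} is an affine map $W:[-1,1]^n\to\UU^L$ with rational coefficients, for arbitrary $n,L\in\N$. We view its values as input words of length $L$. For $q\in\N$, list the grid $[-1,1]^n\cap q^{-1}\Z^n$ as $z_0,z_1,\dots$ along a back-and-forth path that starts in a corner and satisfies $|z_{i+1}-z_i|=1/q$. The \emph{scan} of $W$ at resolution $q$ is the concatenation $W(z_0),W(z_1),\dots$, which has $L(2q+1)^n$ steps. Enumerate all patterns as $W_1,W_2,\dots$ The sequence $u^\star$ consists of stages $\ell=1,2,\dots$ In stage $\ell$, each $W_i$ with $i\le\ell$ is scanned at the largest resolution that takes at most $2^{\ell-i}$ steps; it is skipped if there is no such resolution.

A state $y$ is \emph{regularly reachable} from $\bar x$ if, for some $T$, the map that sends a word in $(\operatorname{int}\UU)^T$ to the state reached from $\bar x$ without disturbances takes the value $y$ at a point where its derivative has rank $n$. If $F$ is of class $C^\infty$, Sard's theorem shows that almost every state reachable with inputs in $\operatorname{int}\UU$ is regularly reachable.

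\begin{theorem}[A universal input]\label{thm:universal}
Let $\Omega\subset\R^n$ be compact and forward invariant for~\eqref{eq:map}. Suppose that, for some $\bar u\in\UU$, the map $F(\cdot,\bar u)$ has a fixed point $\bar x$ that attracts every point of $\Omega$, and that $D_xF(\bar x,\bar u)$ has spectral radius less than one. Let every point of $\X$ be regularly reachable from $\bar x$. Then there are $C,N_0$, depending on $F,B,s,\Omega,\X$, such that for all $x_0\in\Omega$ and $N\ge N_0$, the first $N$ samples generated by $u^\star$ are $(C(N^{-1/n}+\re),1/C)$-exciting on $\X$. Every control-affine $\hat F$ with $\|\hat F\|_s\le B$ that fits these samples within $\re$ satisfies
\[
  \|F-\hat F\|_\X\le C\,(N^{-s/n}+\re).
\]
\end{theorem}

The input $u^\star$ uses no knowledge of $n$, $s$, $\bar u$, or $\bar x$, and the bound contains no logarithmic factor. Stability is required for one constant input only.

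\begin{remark}[Controllability alone does not suffice]
Let $F(x,u)=\sin(2\pi x)+u/2$ on $\Omega=[-2,2]$. Every point of $[-3/2,3/2]$ is reachable from every state in two steps, so Theorem~\ref{thm:main}(a) applies with $\dt=1$ and $\X=[1/2,1]$. However, the image of $I=[-1/4,1/4]$ under each $F(\cdot,u)$ contains $I$. By compactness, every input sequence admits an initial state whose undisturbed trajectory remains in $I$ forever.
\end{remark}

The restriction to compact sets of regularly reachable states matters even for contractions. Let $\mathcal C$ be the class of control-affine maps $F$ with $\|F\|_s\le B$ and $F(0,0)=0$ for which each $F(\cdot,u)$, $u\in\UU$, is $\frac12$-Lipschitz. Let $\mathcal R(F)$ be the set of all states reachable from the origin. We take $x_0=0$ and $\re=0$, and require
\begin{equation}\label{eq:whole}
  \|F-\hat F\|_{\mathcal R(F)}\le\delta .
\end{equation}
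Let $N_{\rm seq}(\delta)$ be the least number of steps in which a strategy achieves~\eqref{eq:whole} for all $F\in\mathcal C$. Let $N_{\rm ol}(\delta)$ be the least length of a possibly random input sequence, drawn before the experiment, for which some estimator achieves~\eqref{eq:whole} with probability at least $3/4$ for each $F\in\mathcal C$.

\begin{theorem}[The value of sequential design]\label{thm:gap}
Let $n\ge3$, $m\ge1$, and $B\ge1$. There are $c,C>0$ such that, for all sufficiently small $\delta$,
\[
  N_{\rm seq}(\delta)\le C\delta^{-n/s}\log^2(1/\delta),\qquad
  e^{c\log^2(1/\delta)}\le N_{\rm ol}(\delta)\le e^{C\log^2(1/\delta)} .
\]
\end{theorem}

Thus no open-loop input, random or not, guarantees an algebraic rate on the whole reachable set for this class. Theorems~\ref{thm:universal} and~\ref{thm:gap} are proved in the Appendix.

\section{Uniform error bounds for kernel-based Koopman surrogates}\label{sec:koopman}

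Let $\mathsf k$ be the Wendland kernel of smoothness degree $k\ge1$, and put $s=k+1/2$. Its native space $\HH$ is the Sobolev space $H^{s+n/2}(\R^n)$ with an equivalent norm~\cite[Theorem~10.35]{wendland}, and hence embeds continuously into $C^s$. For a control-affine $f$, set $\|f\|_\HH^2=\sum_{l=0}^m\|g_l\|_{\HH^n}^2$. Only the values of $f$ on a bounded set matter below, so $f$ may be cut off elsewhere.

In place of the two-step construction behind~\eqref{eq:old}, we fit all samples at once:
\begin{equation}\label{eq:fit}
  \hat f=\operatorname{arg\,min}\big\{\|\tilde f\|_\HH:\ |\tilde f(x_j,u_j)-y_j|\le\re\ \text{ for all }j\big\}.
\end{equation}
By the representer theorem, this is a finite convex program with
\[
  \hat f(x,u)=\sum_jc_j\,\mathsf k(x,x_j)\,(1+u^\top u_j),\qquad c_j\in\R^n .
\]
Such product kernels are standard for control-affine regression~\cite{castaneda}. The surrogate generator $\widehat{\mathcal L}^u\varphi=\langle\nabla\varphi,\hat f(\cdot,u)\rangle$ is affine in $u$.

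\begin{corollary}[Approximation error]\label{cor:kernel}
Let $\|f\|_\HH<\infty$, and let the samples be $(h,\sigma)$-exciting on $\X$. Then
\begin{equation}\label{eq:new}
  \|f-\hat f\|_\X\le E:=C\big((h/\sigma)^{k+1/2}\|f\|_\HH+\re/\sigma\big),
\end{equation}
where $C$ depends only on $n,m,\mathsf k,\X$. Consequently, for all $(x,u)\in\X\times\UU$ and $\varphi\in C^1$,
\[
  |(\mathcal L^u\varphi-\widehat{\mathcal L}^u\varphi)(x)|\le E\,|\nabla\varphi(x)| ,
\]
and the one-step error of the surrogate $x^+=x+\dt\,\hat f(x,u)$ relative to the undisturbed plant is at most $\dt\,E$.
\end{corollary}

\begin{proof}
Since $f$ is feasible in~\eqref{eq:fit}, we have $\|f-\hat f\|_s\le C\|f-\hat f\|_\HH\le2C\|f\|_\HH$. Moreover, $|f-\hat f|\le2\re$ at the samples. Theorem~\ref{thm:sampling}(a) gives~\eqref{eq:new}, and the other claims follow directly.
\end{proof}

The bound~\eqref{eq:new} has the order of the first term in~\eqref{eq:old}, and the second term is absent. Under the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:universal}, a single trajectory supplies the required data. Since $\|\beta_{x,h}\|_\HH\le Ch^{-s}$, Proposition~\ref{prop:lower} remains valid for perturbations that are small in $\HH$. The resulting orders therefore cannot be improved in the native space either.

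\section{Application: a nonholonomic mobile robot}\label{sec:robot}

After a rotation and scaling of the wheel speeds, the differential-drive robot of~\cite[Section~5.2]{schmitz} has the kinematics
\[
  f_0(x,u)=\big(\nu_1u^{(1)}\cos x^{(3)},\ \nu_1u^{(1)}\sin x^{(3)},\ \nu_2u^{(2)}\big)^\top,\qquad\nu_1,\nu_2>0,
\]
where we regard the heading $x^{(3)}$ as a real number. The actual vehicle may deviate from $f_0$ by unknown state-dependent gains, slip, and drift. We model this by the class
\[
  \mathcal F=\{f\text{ control-affine}:\ \|f\|_s\le B,\ \|f-f_0\|_{\R^3}\le\eta\}.
\]

\begin{corollary}\label{cor:robot}
Let $s>3/2$, $B>\max\{1,\|f_0\|_s\}$, and $x_0\in\X\subset\R^3$. There are $\eta,c,C>0$ such that, for all $\dt\in(0,1]$, $\delta\in(0,c]$, and $\re\le c\delta$, the least worst-case duration $T^\star$ of an experiment that is $\delta$-accurate on $\mathcal F$ satisfies
\[
  c\,\big(\delta^{-2/s}+\dt\,\delta^{-3/s}\big)\le T^\star\le C\,\big(\delta^{-2/s}+\dt\,\delta^{-3/s}\big).
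\]
\end{corollary}

\begin{proof}
Take $d=1$ and $\Omega=\X_{4+2B}$. For $x,y\in\Omega$, the nominal system is steered from $x$ to $y$ in five phases: turn to heading $0$, drive until the first coordinate is $y^{(1)}$, turn to heading $\pi/2$, drive until the second coordinate is $y^{(2)}$, and turn to heading $y^{(3)}$. Let each phase consist of $\lceil\tau_0/\dt\rceil$ steps with a constant input. If $\tau_0$ is large enough in terms of $\Omega,\nu_1,\nu_2$, these inputs lie in $\UU$. They depend continuously on $y$. Set $\tau=5(\tau_0+1)$ and $\eta=1/(3\Gamma)$.

Under the same inputs, an undisturbed system $f\in\mathcal F$ reaches a point $Y(y)$ with $|Y(y)-y|\le\Gamma\eta\le1$, by the discrete Gronwall inequality. For $z\in\X_1$, the continuous map $y\mapsto z+y-Y(y)$ sends $\Ball_1(z)\subset\Omega$ into itself. Brouwer's theorem yields $y$ with $Y(y)=z$, which proves (A2). Condition (A3)(ii) holds for $\re\le\eta$, so Theorem~\ref{thm:main}(b) gives the upper bound. Since $\mathcal F$ contains a $C^s$-neighborhood of $f_0$, Proposition~\ref{prop:lower} gives the lower bound.
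\end{proof}

Proposition~\ref{prop:lower} imposes the same lower bound on a fully actuated vehicle. The nonholonomic constraint therefore costs at most a constant factor.

\section{Conclusions}

The singular value criterion for control-affine regression characterizes the data that give robust error bounds of optimal order, provided that it is applied at the scale of the fill distance. Under reachability and confinement assumptions, and for $n\ge2$ and $s>n/(n-1)$, such data can be collected along one trajectory of the unknown system in the optimal number of steps~\eqref{eq:law}, up to a constant factor. For stable systems and fixed sampling time, one fixed input does this on compact convex sets of regularly reachable states. On the whole reachable set, sequential design is superpolynomially faster in the worst case.

These results concern the amount of data. We make no claim about the cost of the nonconvex planning problem in the sequential design, and the constants may be large, especially for the universal input. The sharp dependence on $\dt$ for $1<s\le n/(n-1)$ is not settled here, nor is the case of noisy state measurements.

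\section{Appendix}

We prove Lemma~\ref{lem:surprise}, the main Theorem~\ref{thm:main}, and the two results on open-loop inputs, in this order.

\begin{proof}[Proof of Lemma~\ref{lem:surprise}]
Let $\phi(x,u)\in\R^D$ list the monomials in $x$ of degree at most $k$, each multiplied by $1,u^{(1)},\dots,u^{(m)}$. Put $c_0=1/(8D)$ and $\rho=(c_0\gamma/(2B))^{1/s}\le1$. The set $\Omega'$ is covered by $C\gamma^{-n/s}$ balls of radius $\rho$. It suffices to show that each ball contains the states of at most $C\log(1/\gamma)$ of the $\zeta_i$. After translating and passing to a subsequence, we may assume that all states lie in $\Ball_\rho(0)$.

Take the component of $G_i$ in the direction of $G_i(\zeta_i)$. Its Taylor polynomial in $x$ at the origin has the form $\langle p_i,\phi\rangle$, where the entries of $p_i$ are bounded by $2B$. The remainder is at most $2B\rho^s=c_0\gamma$ on $\Ball_\rho(0)\times\UU$. Define
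\[
  \mathcal V_i=\{(c_0\gamma/B)e_1,\dots,(c_0\gamma/B)e_D\}\cup\{\phi(\zeta_l):l<i\}.
\]
Then $|\langle p_i,\phi(\zeta_i)\rangle|\ge\gamma/2$, while $|\langle p_i,b\rangle|\le2c_0\gamma$ for every $b\in\mathcal V_i$.

Let $\Delta_i$ be the largest absolute determinant of $D$ vectors in $\mathcal V_i$, attained at $b_1,\dots,b_D$. Write $\phi(\zeta_i)=\sum_lt_lb_l$. Pairing with $p_i$ gives $\sum_l|t_l|\ge1/(4c_0)=2D$, so $|t_l|\ge2$ for some $l$. Replacing $b_l$ by $\phi(\zeta_i)$ shows that $\Delta_{i+1}\ge2\Delta_i$. Now $\Delta_1=(c_0\gamma/B)^D$, and $\Delta_i\le D!$ because all entries are bounded by one. Hence the ball contains at most $\log_2D!+D\log_2(B/(c_0\gamma))$ of the states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\re\le h\le B$. Write $F_u=\mathrm{id}+\dt\,f(\cdot,u)$.

\emph{Step 1: the design is well defined and the state is bounded.} An attempt that starts in $\Omega$ is possible, since $f$ is consistent and satisfies (A2). Let $\tilde f$ be the chosen model and $\tilde x_j$ its predicted trajectory. Then
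\[
  |x_{j+1}-\tilde x_{j+1}|\le(1+B\dt)\,|x_j-\tilde x_j|+\dt\,|y_j-\tilde f(x_j,u_j)| .
\]
Thus the attempt ends at a state $x$ with
\begin{equation}\label{eq:miss}
  |x-z|\le\Gamma\max_j|y_j-\tilde f(x_j,u_j)|,
\end{equation}
where the maximum runs over the steps of the attempt.

In case (A3)(i), all states lie in $\Omega$. In case (A3)(ii), the right-hand side of~\eqref{eq:miss} is at most $\Gamma(2\eta+\re)\le d$, so $x\in\X_{2d}$. A subsequent sweep moves the state by at most $2B(\theta+\dt)\le2d+2B\dt$. In both cases, by induction, every attempt starts in $\Omega$ and every sweep stays in $\Omega$. The whole trajectory therefore lies in $\Omega':=\Omega_{2B\tau}$.

\emph{Step 2: few attempts fail.} Let $c_0$ be the constant of Lemma~\ref{lem:surprise} for $\Omega'$, put $\gamma=h/(2\Gamma)$, and assume $\re\le c_0\gamma/2$. Let $\tilde f_i$ be the model used in the $i$th failed attempt, and set $G_i=f-\tilde f_i$. By~\eqref{eq:miss}, this attempt contains a sample $\zeta_i$ with $|G_i(\zeta_i)|\ge h/\Gamma-\re\ge\gamma$. Both $f$ and $\tilde f_i$ were consistent with all samples taken before the attempt. Hence $|G_i(\zeta_l)|\le2\re\le c_0\gamma$ for $l<i$. By Lemma~\ref{lem:surprise}, at most $Ch^{-n/s}\log(1/h)$ attempts fail during the entire experiment.

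There are $(2m+1)\#Z$ successful attempts and equally many sweeps. An attempt has at most $\tau/\dt$ steps, and a sweep has at most $(\theta+1)/\dt$. Together with~\eqref{eq:net}, this proves~\eqref{eq:steps}.

\emph{Step 3: enough probing inputs move the state.} Fix $x\in\X$ and put $\bar v=\max_{u\in\UU}|f(x,u)|$. Any undisturbed trajectory starting at $x$ satisfies
\[
  |x_{j+1}-x|\le(1+B\dt)\,|x_j-x|+\dt\,\bar v ,
\]
so it stays in $\Ball_{\Gamma\bar v}(x)$ for $j\le\tau/\dt$. By (A2), it can reach a point at distance $d$ within this time. Hence $\bar v\ge d/\Gamma=\Lambda_{\sigma_0}v$; in particular, $v\le B$. By~\eqref{eq:affine}, there cannot be $m+1$ probing inputs with $|f(x,u)|<v$. At least $m+1$ of the $2m+1$ probing inputs therefore satisfy $|f(x,u)|\ge v$.

\emph{Step 4: the sweeps cover $\X$.} Let $x\in\X$ and $u\in\mathcal U$ with $|f(x,u)|\ge v$. We claim that
\begin{equation}\label{eq:wall}
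  x=F_u^i(z')\qquad\text{for some }z'\in S\text{ and }0\le i\le J .
\end{equation}
If $\dt>\theta$, then $B\dt>a$. In this case $S=\X_d$, and we take $i=0$.

If $\dt\le\theta$, then $B\dt\le1/2$, so $F_u$ is a bijection of $\R^n$. Moreover, $\theta/2\le J\dt\le\theta$. Consider the backward orbit $z_i=F_u^{-i}(x)$, $0\le i\le J$. Its increments $z_i-z_{i+1}=\dt\,f(z_{i+1},u)$ have length at most $B\dt$, and thus $|z_i-x|\le B\theta\le d$. Choose $l$ with $|f^{(l)}(x,u)|\ge v/\sqrt n$. Since
\[
  |f(z_i,u)-f(x,u)|\le B^2\theta\le v/(2\sqrt n),
\]
the coordinate $z_i^{(l)}$ is monotone in $i$ and changes in total by at least $J\dt\,v/(2\sqrt n)\ge a$. It therefore meets or passes a point of $a\Z$, and it does so in steps of at most $B\dt$. Some $z_i$ lies in $S$, which proves~\eqref{eq:wall}.

By~\eqref{eq:net}, one of the sweeps with input $u$ starts within $2h$ of $z'$. After $i$ steps, its state is within $e^{B\theta}(2h+\theta\re)\le Ch$ of $x$. The input $u$ is applied at that state, since $i\le J$. Combining this with Step~3, we find that the samples are $(Ch,\sigma_0)$-exciting on $\X$.

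\emph{Step 5: accuracy.} The difference $f-\hat f$ has norm $\|f-\hat f\|_s\le2B$ and is bounded by $2\re$ at the samples. Theorem~\ref{thm:sampling}(a) completes the proof of (a).

For (b), let $C$ be the constant from (a), and take $h=\frac12(\delta/(2C))^{1/s}\ge\delta/(4C)$. If $\re\le\delta/(4C^2)$, then (a) applies and the error is at most $\delta$. Since $n/s<n-1$, the term $h^{-n/s}\log(1/h)$ is bounded by a constant times $h^{1-n}$. The claim follows from~\eqref{eq:steps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Waiting for the state to return to $\bar x$ before every sample would cost a logarithmic factor. The proof avoids this by following a slowly moving attracting periodic orbit of fixed period.

\emph{Step 1: choice of a pattern.} Put $R=F(\cdot,\bar u)$. In a suitable norm, $R$ contracts a ball around $\bar x$. The basin of $\bar x$ is therefore open and contains $\Omega_\rho$ for some $\rho>0$. By compactness, some iterate of $R$ maps $\Omega_\rho$ into this ball. Hence $R^L\to\bar x$ and $DR^L\to0$ uniformly on $\Omega_\rho$ as $L\to\infty$.

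Fix $y\in\X$ and $u'\in\{0,e_1,\dots,e_m\}$. Let $E(x,w)$ denote the state reached from $x$ under the word $w$ without disturbances. Since $y$ is regularly reachable, a right inverse of the derivative of $E(\bar x,\cdot)$ provides $\kappa>0$ and an affine map $A:[-1,1]^n\to(\operatorname{int}\UU)^T$ with
\[
  |E(\bar x,A(z))-y-\kappa z|\le\kappa/8\qquad\text{for all }z\in[-1,1]^n .
\]
Consider the word $W(z)=(\bar u,\dots,\bar u,A(z),u')$ with $L$ copies of $\bar u$. Let $Y_z(x)$ be the state reached from $x$ just before its last letter, and let $P_z(x)=F(Y_z(x),u')$. As $L\to\infty$, the map $Y_z=E(R^L(\cdot),A(z))$ converges in $C^1(\Omega_\rho)$ to the constant $E(\bar x,A(z))$, uniformly in $z$. Likewise, $P_z$ converges to a constant. For large $L$, we thus have
\begin{equation}\label{eq:pattern}
  |Y_z(x)-y-\kappa z|\le\kappa/4,\qquad|P_z(x)-P_z(x')|\le\tfrac12|x-x'|
\end{equation}
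for all $x,x'\in\Omega$ and all $z$. The second inequality follows from the smallness of $DP_z$ if $|x-x'|\le\rho$, and from the smallness of the oscillation of $P_z$ otherwise. This smallness persists under small changes of the letters of $W$. Keeping the last letter, we may therefore perturb $W$ into a pattern for which~\eqref{eq:pattern} still holds.

\emph{Step 2: the periodic orbits cover a ball.} By~\eqref{eq:pattern}, the map $P_z:\Omega\to\Omega$ has a unique fixed point $p(z)$. Since $P_z(x)$ is uniformly Lipschitz in $z$, so are $p(z)$ and $H(z):=Y_z(p(z))$. For $y'\in\Ball_{\kappa/4}(y)$, the map $z\mapsto z+(y'-H(z))/\kappa$ sends $\Ball_{1/2}(0)$ into itself by~\eqref{eq:pattern}. Brouwer's theorem gives $z\in\Ball_{1/2}(0)$ with $H(z)=y'$.

\emph{Step 3: the scan follows these orbits.} Scan $W$ at resolution $q$, starting anywhere in $\Omega$. Let $\xi_i$ be the state at the beginning of the word $W(z_i)$. The disturbances during one word change the state by at most $C\re$. Therefore
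\[
  |\xi_{i+1}-p(z_{i+1})|\le\tfrac12|\xi_i-p(z_i)|+C(1/q+\re),
\]
and hence $|\xi_i-p(z_i)|\le C(2^{-i}+1/q+\re)$. Given $y'=H(z)$ as in Step~2, round the entries of $z$ towards zero to obtain a grid point $z_i\in[-1/2,1/2]^n$ with $|z_i-z|\le\sqrt n/q$. The path starts in a corner, so $i\ge q/2$. The last letter $u'$ of $W(z_i)$ is thus applied at a state within $C(1/q+\re)$ of $y'$.

\emph{Step 4: the schedule.} The set $\X$ is covered by finitely many balls $\Ball_{\kappa/4}(y)$, and there are $m+1$ choices of $u'$. Only finitely many patterns are therefore needed. The first $\ell$ stages of $u^\star$ take fewer than $2^{\ell+1}$ steps, so stage $\ell=\lfloor\log_2N\rfloor-1$ is complete at time $N$. For $N\ge N_0$, this stage scans each of the required patterns at a resolution $q\ge cN^{1/n}$. Since $0,e_1,\dots,e_m$ are affinely independent, Step~3 proves the claimed excitation. The error bound follows from Theorem~\ref{thm:sampling}(a) and $\re^s\le\re$.
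\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
All trajectories from the origin stay in $\Ball_B(0)$. Put $T=\lceil\log_2(4B/\delta)\rceil$. For $F_1\in\mathcal C$ and $y\in\mathcal R(F_1)$, take a word that steers $F_1$ from $0$ to $y$, pad it in front with zeros, and call its last $T$ letters a \emph{route} to $y$ for $F_1$. A route steers $F_1$ to $y$ from some point of $\Ball_B(0)$.

\emph{Step 1: sequential upper bound.} Suppose that there are $F_1,F_2\in\mathcal C$ that fit the data so far, and $(y,u)\in\mathcal R(F_1)\times\UU$ with $|F_1(y,u)-F_2(y,u)|>\delta$. Then apply a route to $y$ for $F_1$, followed by $u$. Repeat this for as long as possible.

Each such episode contains a sample at which $|F-F_1|$ or $|F-F_2|$ is at least $\delta/8$. Otherwise, the state $x$ before the last letter would satisfy $|x-y|\le2^{1-T}B+\delta/4\le3\delta/4$. Since $F_1-F_2$ is $1$-Lipschitz in the state, this would give $|F_1(y,u)-F_2(y,u)|\le|x-y|+\delta/4\le\delta$. Both $F-F_1$ and $F-F_2$ vanish at the samples of earlier episodes. By Lemma~\ref{lem:surprise}, there are at most $C\delta^{-n/s}\log(1/\delta)$ episodes, each of $T+1$ steps. At the end, any $\hat F\in\mathcal C$ that fits the data satisfies~\eqref{eq:whole}, as the choice $F_1=F$, $F_2=\hat F$ shows.

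\emph{Step 2: open-loop upper bound.} Put $\rho=\delta/(8B)$ and concatenate all words of length $T+1$ over a $\rho$-net of $\UU$. This takes at most $(T+1)(3/\rho)^{m(T+1)}\le e^{C\log^2(1/\delta)}$ steps. Every $F\in\mathcal C$ is $B$-Lipschitz in $u$. For $(y,u)\in\mathcal R(F)\times\UU$, approximate a route to $y$, followed by $u$, by one of these words. This yields a sample with $|x_j-y|\le\delta/2+2B\rho$ and $|u_j-u|\le\rho$. Any $\hat F\in\mathcal C$ that fits the data thus satisfies $|F(y,u)-\hat F(y,u)|\le\delta/2+4B\rho=\delta$.

\emph{Step 3: a contractive combination lock.} We use three states $(w,z,p)$; any further states are mapped to zero. Fix smooth functions $\chi,\psi,\omega$ on $\R$ with compact support such that $\chi(t)=t$ on $[-1,1]$, $0\le\psi,\omega\le1$, $\psi=0$ on $(-\infty,1/4]$, $\psi(1/2)=1$, $\omega=1$ on $[3/4,5/4]$, and $\omega=0$ outside $[1/2,2]$. For $\lambda\in(0,1/8]$, $L\in\N$, and a code $(\alpha_1,\dots,\alpha_L)\in[0,1]^L$, set $\mu=\lambda^{2s+2}$ and
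\[
  b(z)=\sum_{i=1}^L\alpha_i\lambda^{is}\,\omega(\lambda^{-i}z).
\]
The summands have disjoint supports. Hence $0\le b\le1/8$ and $\|b\|_{C^s}\le2\|\omega\|_{C^s}$. Define $F$ by
\[
  w^+=\tfrac12u^{(1)},\qquad z^+=\lambda\big(\chi(z)+\psi(w)\big),\qquad p^+=\mu\big(\chi(p)+\chi(w-b(z))^2\big).
\]
This map is control-affine, and $F(0,0)=0$. Its last two components have $C^s$-norm $O(\lambda)$, uniformly in $L$ and the code. Fix $\lambda$ so small that $\|F\|_s\le3/4$ and $F(\cdot,u)$ is $\frac14$-Lipschitz. Along trajectories from the origin, $|w|\le1/2$ and $z,p\in[0,1]$, so $\chi$ acts as the identity.

The inputs $u_0=e_1$, $u_i=2\alpha_i\lambda^{is}e_1$ for $1\le i\le L$, and $u_{L+1}=0$ produce
\[
  x_1=(\tfrac12,0,0),\qquad x_{i+1}=(\alpha_i\lambda^{is},\lambda^i,\mu^i/4),\qquad x_{L+2}=y:=(0,\lambda^{L+1},h),
\]
where $h=\mu^{L+1}/4$. Comparing second coordinates shows that $x_0,\dots,x_{L+1}$ lie outside $\Ball_h(y)$.

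Conversely, suppose that some trajectory from the origin has $x_t\in\Ball_h(y)$. Extend it by zero to negative times. Then
\[
  \sum_{l\ge1}\mu^l\big(w_{t-l}-b(z_{t-l})\big)^2=p_t\le\mu^{L+1}.
\]
For $1\le i\le L$ and $l=L+1-i$, this gives $|w_{t-l}-b(z_{t-l})|\le\mu^{i/2}=\lambda^{i(s+1)}$. In particular, $w_{t-l}\le1/4$ and $\psi(w_{t-l})=0$ for $1\le l\le L$. It follows that $z_{t-l}=\lambda^{-l}z_t\in\lambda^i[3/4,5/4]$, so $b(z_{t-l})=\alpha_i\lambda^{is}$. We conclude that
\begin{equation}\label{eq:code}
  |\alpha_i-\lambda^{-is}w_{t-L-1+i}|\le\lambda^i\qquad\text{for all }1\le i\le L .
\end{equation}

\emph{Step 4: open-loop lower bound.} The sequence $(w_t)$ depends on the input alone. Draw the code uniformly from $[0,1]^L$, independently of the input. For fixed $t$, the probability of~\eqref{eq:code} is at most $2^L\lambda^{L(L+1)/2}\le2^{-L^2}$. If the input has length $N\le2^{L^2-2}$, there is thus a code for which $x_0,\dots,x_{N-1}$ avoid $\Ball_h(y)$ with probability at least $3/4$.

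For this code, set $F^\pm=F\pm h^s\beta_{y,h}e_1/(4C_\beta)$. The perturbation has $C^s$-norm at most $1/4$ and vanishes at the origin, so $F^\pm\in\mathcal C$. The inputs from Step~3 show that $y\in\mathcal R(F^+)\cap\mathcal R(F^-)$. With probability at least $3/4$, the two systems generate the same data. If $h^s/(4C_\beta)>\delta$, any estimator then violates~\eqref{eq:whole} for at least one of them. One of the two systems consequently has failure probability at least $3/8>1/4$. For small $\delta$, the largest $L$ with $h^s/(4C_\beta)>\delta$ is at least $c\log(1/\delta)$. Hence $N_{\rm ol}(\delta)>2^{L^2-2}\ge e^{c\log^2(1/\delta)}$.
\end{proof}

\end{document}
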